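# The size of empirical likelihood confidence regions in heteroscedastic partially linear single-index models with growing dimensional Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** Empirical likelihood based on the efficient score of a partially linear single-index model gives confidence regions with asymptotically correct coverage. We ask which false parameters these regions contain. We study a trimmed version of the statistic of Fang, Liu and Lu, with a standardized index and bandwidth $h\asymp n^{-\gamma}$, $1/6<\gamma<1/4$. The $p$ linear and $r$ index covariates form independent Gaussian vectors, the error law depends on them only through the index, and all moments are finite. The dimensions satisfy $r\to\infty$, $p=o(r)$ and $p+r\le n^{1/2-\delta}$. Under these conditions the region fails to shrink for every nonconstant link: its distance to any given direction uncorrelated with the true index tends to zero in probability. We also find the limiting fraction of all directions that are accepted together with the true linear coefficient. For a link of Hermite rank $k\ge2$, it is an explicit function of $n^2h^3/r^{2k-1/2}$ that falls from $1-\alpha$ to $0$. Below this threshold a 95% region contains 95% of all directions. For $k=1$ the test is uniformly consistent against directions away from the true one, although the region does not shrink.

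## 1 Introduction

We observe independent copies $(Y_i,X_i,Z_i)$ from the model

$$Y_i=X_i^\top\beta_0+g(Z_i^\top\theta_0)+\varepsilon_i,\qquad E(\varepsilon_i\mid X_i,Z_i)=0,\qquad i=1,\dots,n, \tag{1}$$

in which $X_i\in\mathbb R^p$, $Z_i\in\mathbb R^r$, the link $g$ is unknown, and the error variance need not be constant. Only the direction of $\theta_0$ matters, so there are $d=p+r-1$ free parameters. The model goes back to Carroll et al. (1997). Ma and Zhu (2013) obtained its efficient score under heteroscedasticity.

Empirical likelihood (Owen 2001) turns a score into a confidence region without a variance estimate. Xue and Zhu (2006) and Zhu and Xue (2006) did this for single-index models of fixed dimension. Normal calibration in growing dimension was developed by Hjort et al. (2009) and Chen et al. (2009), and Shen and Xu (2026) extended it almost to $d=n^{2/3}$ for known sub-Gaussian estimating functions. Fang et al. (2018) applied it to the estimated efficient score of (1) with $p,r=o(n^{1/5})$. Their confidence region consists of all parameter values that the test accepts.

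These theorems describe the statistic at the true parameter. They leave open how large the region is. It is known in general that false roots of an estimating equation can spoil estimators and tests; see Small et al. (2000), Domínguez and Lobato (2004), Kleibergen (2005), Freedman (2007) and, for empirical likelihood, Liang and Chen (2023). The closest result on size that we know for single-index models is due to Xu et al. (2026). They invert a score test under Gaussian design and obtain a set whose diameter has the parametric order. However, they invert the test only inside a shrinking cap around an estimator.

Work on gradient methods shows where to look outside such a cap. Let $m$ be the correlation between a candidate index and the true index. Under Gaussian design, the behaviour near the *equator* $m=0$ is governed by the Hermite rank $k$ of $g$, also called its information exponent (Dudeja and Hsu 2018; Ben Arous et al. 2021). When the link is refitted, the population gradient vanishes on the equator (Bietti et al. 2022). This fact does not determine what a studentized statistic does, because the variance of the population index score also vanishes there. We show that the outcome is decided by the noise in the estimated derivative of the link.

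We work with independent Gaussian vectors $X$ and $Z$, errors that depend on them only through the index, and finite moments of all orders. The statistic is trimmed, its bandwidth is $h\asymp n^{-\gamma}$ with $1/6<\gamma<1/4$, and $d\le n^{1/2-\delta}$. For $r\to\infty$ and $p=o(r)$, we prove the following about the directions accepted together with $\beta_0$.

1. For $k\ge2$ they make up a fraction $1-\alpha+o_p(1)$ of all directions if $n^2h^3\ll r^{2k-1/2}$, and a vanishing fraction if $n^2h^3\gg r^{2k-1/2}$. We give the exact limit at the threshold.
2. For every nonconstant link, they come arbitrarily close to any given point of the equator with probability tending to one.
3. For $k=1$ this happens although each given point of the equator is rejected with probability tending to one. A power calculation would therefore miss the failure.

Section 2 defines the statistic and gives these results, together with a screening step that restores consistency. Section 3 treats fixed dimension and pure single-index models with arbitrary design. The assumptions and proofs are in the Appendix.

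## 2 Methodology and main results

Let $\Sigma=\operatorname{Var}(Z)$, $\|\theta\|_\Sigma^2=\theta^\top\Sigma\theta$ and $\Theta=\{\theta:\|\theta\|_\Sigma=1\}$, and take $\theta_0\in\Theta$. Distances are measured in $\|\cdot\|_\Sigma$. The overlap of $\theta\in\Theta$ with the truth is $m=m(\theta)=\theta^\top\Sigma\theta_0$. Let $\nu$ be the probability on $\Theta$ under which $\Sigma^{1/2}\theta$ is uniform on the unit sphere.

For a candidate $(\beta,\theta)$ put $U_i=Z_i^\top\theta$ and $R_i=Y_i-X_i^\top\beta$. Write $K_h=h^{-1}K(\cdot/h)$, with derivative $K_h'$, and set

$$\hat f_i=\frac1n\sum_{j\ne i}K_h(U_i-U_j),\qquad \hat f_i'=\frac1n\sum_{j\ne i}K_h'(U_i-U_j).$$

The leave-one-out smoother $L$ and its derivative $D$ have zero diagonals and, for $j\neq i$, entries

$$L_{ij}=\frac{K_h(U_i-U_j)}{n\hat f_i},\qquad D_{ij}=\frac{K_h'(U_i-U_j)}{n\hat f_i}-L_{ij}\frac{\hat f_i'}{\hat f_i}.$$

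The fitted link, its derivative, the inverse variance weights and the weighted smoother are

$$\hat g_i=(LR)_i,\qquad \hat g_i'=(DR)_i,\qquad \hat w_i^{-1}=\sum_jL_{ij}(R_j-\hat g_j)^2,\qquad \Pi_{ij}=\frac{L_{ij}\hat w_j}{(L\hat w)_i}.$$

Let $\tau$ be a trimming function. Let the $r\times(r-1)$ matrix $B_\theta$ satisfy $B_\theta^\top\Sigma\theta=0$ and $B_\theta^\top\Sigma B_\theta=I$. The estimated score is

$$\hat\xi_i(\beta,\theta)=\begin{pmatrix}b_i\,(X_i-\sum_j\Pi_{ij}X_j)\\[2pt] a_i\,B_\theta^\top(Z_i-\sum_j\Pi_{ij}Z_j)\end{pmatrix},\qquad b_i=\tau(U_i)\hat w_i(R_i-\hat g_i),\quad a_i=b_i\hat g_i'. \tag{2}$$

Terms with a zero trimming or kernel factor are read as zero. The empirical log-likelihood ratio is

$$\tilde l(\beta,\theta)=-2\sup\Big\{\sum_i\log(n\pi_i):\ \pi_i\ge0,\ \sum_i\pi_i=1,\ \sum_i\pi_i\hat\xi_i(\beta,\theta)=0\Big\}.$$

It is $+\infty$ if the constraints cannot be met or a required denominator vanishes.

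This is the construction of Fang et al. (2018) with a common bandwidth and with the variance smoothed against the index, apart from two changes. First, we trim, because a Gaussian density is not bounded away from zero. Second, they fix the first coordinate of $\theta$ and delete that of $Z$. We standardize the index, treating $\Sigma$ as known, and use the tangent coordinates $B_\theta^\top Z$. With exact conditional expectations the two choices of coordinates give the same empirical likelihood. All our results concern (2).

Let $z_{\alpha/2}$ be the upper $\alpha/2$ point of $N(0,1)$. The confidence region and its section at the true linear coefficient are

$$I_\alpha=\{(\beta,\theta):|\tilde l(\beta,\theta)-d|\le z_{\alpha/2}\sqrt{2d}\},\qquad C_\alpha=\{\theta\in\Theta:(\beta_0,\theta)\in I_\alpha\}.$$

The projection of $I_\alpha$ on $\Theta$ contains $C_\alpha$, so lower bounds on the size of $C_\alpha$ also apply to it. We first confirm that the region has the right coverage.

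**Theorem 2.1** *Under Assumptions 1–5, $\tilde l(\beta_0,\theta_0)=\chi+o_p(\sqrt d)$ with $\chi\sim\chi^2_d$. In particular, $P(\theta_0\in C_\alpha)\to1-\alpha$ if $d\to\infty$.*

The results at false directions need no smoothness of $g$. Let $U_0=Z^\top\theta_0$ and $R=g(U_0)+\varepsilon$. Let $H_j$ be the monic Hermite polynomials for $N(0,1)$, and define

$$g_j=E\{g(U_0)H_j(U_0)\},\qquad k=\min\{j\ge1:g_j\ne0\}.$$

Nonconstant monotone links have $k=1$, and even links have $k\ge2$. With $\sigma^2=\operatorname{Var}(R)$ and $\varsigma^2=E\{(R-ER)^2U_0^2\}$, put

$$\kappa=\frac{g_k^4\,[E\{\tau(U_0)H_{k-1}^2(U_0)\}]^2}{\{(k-1)!\}^4\,\sigma^2\varsigma^2\int K'^2\int\tau^2},\qquad \Psi(x)=\Phi(z_{\alpha/2}-x)-\Phi(-z_{\alpha/2}-x).$$

The integrals are with respect to Lebesgue measure, and $\Phi$ is the standard normal distribution function. On $[0,\infty]$, $\Psi$ decreases from $1-\alpha$ to $0$.

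**Theorem 2.2** *Let Assumptions 1–4 hold, let $d\to\infty$, and fix $\bar m<1$. The following hold uniformly over nonrandom $\theta\in\Theta$ with $|m|\le\bar m$.*

(1) *If $k=1$, then $P(\theta\in C_\alpha)\to0$.*

(2) *If $k\ge2$, then*

$$P(\theta\in C_\alpha)=\Psi\Big(\frac{\kappa\,n^2h^3m^{4k-2}}{\sqrt{2d}}\Big)+o(1).$$

A typical direction has overlap of order $r^{-1/2}$. This leads to a threshold for the volume of the region.

**Theorem 2.3** *Let Assumptions 1–4 hold, with $r\to\infty$ and $p=o(r)$. Suppose that $n^2h^3/r^{2k-1/2}\to\Lambda\in[0,\infty]$. Then*

$$\nu(C_\alpha)\ \xrightarrow{p}\ E\,\Psi\big(2^{-1/2}\kappa\Lambda\,\zeta^{4k-2}\big),\qquad \zeta\sim N(0,1).$$

*The limit is $1-\alpha$ if $\Lambda=0$ and is $0$ if $\Lambda=\infty$.*

*Remark 1* For $k=1$ the assumptions force $\Lambda=\infty$. For every $k\ge2$ they allow all values of $\Lambda$. With $h\asymp n^{-1/5}$ the critical dimension is $r\asymp n^{14/(20k-5)}$, which is $n^{2/5}$, $n^{14/55}$ and $n^{14/75}$ for $k=2,3,4$. For $k\ge4$ the transition thus occurs within the range $r=o(n^{1/5})$ of Fang et al. (2018).

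*Remark 2* The exponent arises as follows. Only one coordinate of the score carries a signal, and its mean is of order $m^{2k-1}$. Near the equator its standard deviation is of the order of the noise in $\hat g'$, namely $(nh^3)^{-1/2}$. The resulting noncentrality $n^2h^3m^{4k-2}$ competes with fluctuations of order $\sqrt d$ from the other coordinates.

Even when its volume vanishes, the region does not contract to $\pm\theta_0$.

**Theorem 2.4** *Let Assumptions 1–4 hold, and let $\vartheta=\vartheta_n\in\Theta$ be nonrandom with $m(\vartheta)=0$.*

(1) *There is a random $\check\theta\in\Theta$ with $\|\check\theta-\vartheta\|_\Sigma\to0$ and $\tilde l(\beta_0,\check\theta)=\chi+o_p(\sqrt d)$, where $\chi\sim\chi^2_{d-1}$.*

(2) *If also $r\to\infty$ and $p=o(r)$, then $\operatorname{dist}(\vartheta,C_\alpha)\xrightarrow{p}0$.*

Apply part (2) to two mutually orthogonal points of the equator. It shows that the diameter of $C_\alpha$, measured as an angle between lines, tends in probability to the largest possible value $\pi/2$.

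*Remark 3* Consider the single-index part of the simulation design of Fang et al. (2018). The link is exponential, the error is conditionally normal with variance equal to the absolute index, $\Sigma_{ij}=0.5^{|i-j|}$, and $\theta_0\propto(1,\frac14,-\frac14,\frac14,0,\dots,0)^\top$. It satisfies Assumptions 1 and 2 with $p=0$ and $k=1$. The direction of $(1,-\frac{35}{22},0,\dots,0)^\top$ is on its equator. Hence the false directions include ordinary finite points of their parametrization.

The failure does not come from a lack of information in the data. Cumulative sums along an index, familiar from model checking (Stute and Zhu 2005), are enough to remove the false directions. Put

$$M_n(\theta)=\sup_u\Big|\frac1n\sum_i(Y_i-\bar Y)1(Z_i^\top\theta\le u)\Big|,\qquad \hat\Theta=\Big\{\theta:M_n(\theta)\ge\{1-(r/n)^{1/4}\}\sup_\Theta M_n\Big\}.$$

**Theorem 2.5** *Let Assumptions 1 and 2 hold, with $r=o(n)$ and $\operatorname{Var}(X^\top\beta_0)=O(1)$. Then $P(\theta_0\in\hat\Theta)\to1$ and $\inf_{\theta\in\hat\Theta}|m(\theta)|\xrightarrow{p}1$.*

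Restricting $I_\alpha$ to $\theta\in\hat\Theta$ therefore preserves its limiting coverage and makes its directions converge to $\pm\theta_0$, whatever $k$ is. The screen requires a global maximization, and we make no claim about its computational cost.

## 3 Two special cases: fixed dimension and pure single-index models

When $p$ and $r$ are fixed, the usual region has section $C_\alpha^\circ=\{\theta:\tilde l(\beta_0,\theta)\le c_\alpha\}$, where $P(\chi^2_d\le c_\alpha)=1-\alpha$. It is more likely to reach a neighbourhood of a given equatorial direction than its nominal coverage of the truth. We read $\chi_0^2$ as $0$.

**Theorem 3.1** *Let Assumptions 1–3 hold with $p\ge0$ and $r\ge2$ fixed. For every $\vartheta\in\Theta$ with $m(\vartheta)=0$ and every $\epsilon>0$,*

$$\liminf_{n\to\infty}P\{\operatorname{dist}(\vartheta,C_\alpha^\circ)\le\epsilon\}\ge P(\chi^2_{d-1}\le c_\alpha)>1-\alpha.$$

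Next let $p=0$. The total score $\mathcal F(\theta)=B_\theta\sum_i\hat\xi_i(\theta)$ is a tangent vector field on $\Theta$. A common way to find a consistent root is to show that this field points towards $\theta_0$ on the boundary of a small cap. When $r$ is even, the same property forces a false root, with no Gaussian assumption.

**Theorem 3.2** *Let $p=0$, let $r$ be even, let $K$ and $\tau$ be even functions, and fix any data set and $\bar m\in(0,1)$. Suppose that $\mathcal F$ is defined and continuous on $\{|m|\le\bar m\}$, and that $\theta_0^\top\Sigma\mathcal F(\theta)>0$ whenever $m(\theta)=\bar m$. Then $\tilde l(\theta)=0$ for some $\theta$ with $|m(\theta)|<\bar m$.*

## Appendix

The theorems use the following conditions.

**Assumption 1** $X$ and $Z$ are centred Gaussian vectors with nonsingular covariance matrices. The three objects $X$, $Z-\Sigma\theta_0U_0$ and $(U_0,\varepsilon)$ are independent.

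**Assumption 2** The link $g$ and the law of $(U_0,\varepsilon)$ do not depend on $n$. Moreover $E(\varepsilon\mid U_0)=0$, $g(U_0)$ is not almost surely constant, and $R=g(U_0)+\varepsilon$ has finite moments of all orders.

**Assumption 3** $K$ is a symmetric probability density supported in $[-1,1]$, and $K'$ is Lipschitz on $\mathbb R$. The function $\tau$ is even, nonnegative, Lipschitz, not identically zero, and supported in a fixed interval $[-A,A]$. The bandwidth satisfies $h\asymp n^{-\gamma}$ with $1/6<\gamma<1/4$.

**Assumption 4** $p\ge0$, $r\ge2$ and $d\le n^{1/2-\delta}$ for some fixed $\delta>0$.

**Assumption 5** $g$ is twice continuously differentiable and $\tau g'\not\equiv0$. The function $E(\varepsilon^2\mid U_0=u)$ is positive and locally Lipschitz, and $E(|\varepsilon|^q\mid U_0=u)$ is locally bounded for every $q$.

Assumption 1 lets the whole error law vary with the index. Assumption 5 is used only for coverage. Assumptions 1–4 are in force in all the lemmas.

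Invertible linear maps of the score do not change $\tilde l$. We may therefore take $\Sigma=I_r$ and $\operatorname{Var}(X)=I_p$. From now on $\beta=\beta_0$, and $\bar m<1$ is fixed. A direction with $|m|\le\bar m$ lies on a *meridian*:

$$\theta=m\theta_0+\sqrt{1-m^2}\,\vartheta,\qquad \|\vartheta\|=1,\quad\vartheta\perp\theta_0 .$$

Put $V=\sqrt{1-m^2}\,U_0-mZ^\top\vartheta$. Then $U=Z^\top\theta$ and $V$ are independent standard normal variables, and $U_0=mU+\sqrt{1-m^2}\,V$.

Let $\mathbf X$ have rows $X_i^\top$. Let the rows of $\mathbf W$ be the $r-2$ coordinates of $Z_i$ orthogonal to $\theta_0$ and $\vartheta$. The matrix $(\mathbf X,\mathbf W)$ is standard Gaussian and is independent of

$$\mathcal G=\sigma(R_i,Z_i^\top\theta_0,Z_i^\top\vartheta:\ i\le n).$$

The quantities $a$, $b$ and $\Pi$ are $\mathcal G$-measurable. In suitable coordinates the scores are the rows of

$$\Xi=\big(y,\ \operatorname{diag}(b)(I-\Pi)\mathbf X,\ \operatorname{diag}(a)(I-\Pi)\mathbf W\big),\qquad y_i=a_i\{V_i-(\Pi V)_i\}. \tag{3}$$

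Write $S=\sum_iy_i$ and $T=S/\|y\|$. Also put $N=nh$, $s=(nh^3)^{-1/2}$ and $s_m=s+|m|^k$. Assumption 3 gives

$$N^{-1/2}=sh,\qquad h^2+N^{-1/2}=o(n^{-1/3}),\qquad n^{-1/4}\ll s\ll n^{-1/8},\qquad h^{-2}=o(\sqrt n). \tag{4}$$

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-q})$ for every $q$. We write $F=\mathcal O(t)$ if there is such an event $\Omega$ with $\|F1_\Omega\|_{L^q}\le C_qt$ for all $q$. These bounds can be added and multiplied, by the Minkowski and Hölder inequalities. They imply $F=O_p(t)$, and also $|F|\le n^\eta t$ w.o.p. for every $\eta>0$. All bounds are uniform in the observation indices and in $|m|\le\bar m$. The matrix norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\phi$ is the standard normal density.

Define

$$G(u)=E(R\mid U=u),\qquad e=R-G(U),$$

$$v(u)=E(e^2\mid U=u),\qquad \Gamma(u)=E(eV\mid U=u),\qquad Q(u)=E(e^2V^2\mid U=u).$$

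A subscript $i$ on these functions or on $\tau$ means evaluation at $U_i$.

**Lemma A.1** *On $|m|\le\bar m$, $|u|\le A+4$, every conditional moment of $R$ is bounded. The functions $v$ and $Q$ are positive, jointly continuous in $(m,u)$, and uniformly Lipschitz in $u$. They equal $\sigma^2$ and $\varsigma^2$ at $m=0$. Further,*

$$G'=m^k\psi_m,\qquad \Gamma=\sqrt{1-m^2}\,m^{k-1}\psi_m,\qquad \psi_0=\frac{g_kH_{k-1}}{(k-1)!},$$

*where $\psi_m$ and $\psi_m'$ are jointly continuous and $E\{\tau^2(U)\psi_m^2(U)\}$ is bounded away from zero. Consequently*

$$\mu(m):=E\{(\tau\Gamma G'/v)(U)\}=\sqrt{1-m^2}\,m^{2k-1}E\{(\tau\psi_m^2/v)(U)\} \tag{5}$$

*has the sign of $m$, and $|\mu(m)|\asymp|m|^{2k-1}$.*

*Proof* By Bayes' formula, the law of $(U_0,\varepsilon)$ given $U=u$ has density

$$\frac{\phi\{(u-mU_0)/\sqrt{1-m^2}\}}{\sqrt{1-m^2}\,\phi(u)}$$

with respect to its unconditional law. This density is positive and continuous. It and its $u$-derivative are bounded on the stated range, uniformly in $U_0$. Since $R$ is not constant, the claims about moments, $v$ and $Q$ follow.

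We have $E\{H_j(U_0)\mid U\}=m^jH_j(U)$. Gaussian integration by parts gives $E\{H_j(U_0)V\mid U\}=j\sqrt{1-m^2}\,m^{j-1}H_{j-1}(U)$. The formulas for $G'$ and $\Gamma$ therefore hold with

$$\psi_m=\sum_{j\ge k}\frac{g_jm^{j-k}H_{j-1}}{(j-1)!}.$$

This series and its derivative converge uniformly on compact sets, because $|g_j|\le C\sqrt{j!}$ and $|H_j(u)|\le C\sqrt{j!}\,\exp(u^2/4)$. Each $\psi_m$ has a nonzero Hermite coefficient. It is also real analytic, since $G\phi$ is a Gaussian convolution and $\psi_0$ is a polynomial. Thus it cannot vanish on an interval where $\tau>0$. Compactness in $m$ gives the lower bound. □

Set the rows of $L$ and $D$ with $|U_i|>A+3$, and those of $\Pi$ with $|U_i|>A+1$, equal to zero. We use $\hat w_i$ only when $|U_i|\le A+2$. For $h\le1$ this leaves the scores unchanged, and only observations with $|U_j|\le A+4$ enter them. On the retained rows of $D$ define $D^\circ_{ij}=K_h'(U_i-U_j)/\{n\phi(U_i)\}$ for $j\neq i$, and set all other entries of $D^\circ$ to zero.

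Call a matrix $M$ *local* if it depends only on $U_1,\dots,U_n$, has zero diagonal, and satisfies $|M_{ij}|\le CN^{-1}1(|U_i-U_j|\le h)$.

**Lemma A.2** *The following hold w.o.p.*

(a) *Every interval of length $2h$ contains at most $CN$ of the $U_j$. The matrices $L$, $hD$ and $D-D^\circ$ are local.*

(b) *For $|U_i|\le A+3$,*

$$\Delta_i:=(LG)_i-G_i=O(h^2),\qquad (DU)_i=1+O(h),$$

$$(DG)_i=G_i'+O(h|m|^k),\qquad \sum_jD_{ij}^2=s^2\Big\{\frac{\int K'^2}{\phi(U_i)}+O(h)\Big\}.$$

(c) *For every $j$, $\sum_i\tau_i\Gamma_iv_i^{-1}D_{ij}=O(|m|^{k-1})$.*

*Proof* The count follows from Bernstein's inequality on a grid of intervals. Let $F$ be bounded and supported in $[-1,1]$. Since $Nh^2\gg n^{1/4}$, the same inequality given $U_i$ shows that w.o.p.

$$\frac1N\sum_{j\ne i}F\Big(\frac{U_i-U_j}h\Big)=\phi(U_i)\int F+O(h).$$

The choices $F=K$ and $F=K'$ give $\hat f_i=\phi(U_i)+O(h)$ and $\hat f_i'=O(1)$. This proves (a).

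The choices $F(z)=zK(z)$ and $F(z)=zK'(z)$, together with (a), give

$$\sum_jL_{ij}(U_j-U_i)=O(h^2),\qquad \sum_jD_{ij}(U_j-U_i)=1+O(h).$$

The retained rows of $L$ sum to one and those of $D$ sum to zero. Taylor's formula with $|G'|+|G''|=O(|m|^k)$ gives the first three statements of (b). The choice $F=K'^2$ gives the last.

For (c), the function $f=\tau\Gamma/v$ has supremum and Lipschitz constant $O(|m|^{k-1})$. Given $U_j$, the sum $\sum_if(U_i)D^\circ_{ij}$ has mean $-(1-n^{-1})\int f'(u)K_h(u-U_j)\,du=O(|m|^{k-1})$. By Bernstein's inequality as above, its deviation has the same order w.o.p. Finally, $D-D^\circ$ has bounded absolute column sums by (a). □

On this event, every row and column of a local matrix has absolute sum $O(1)$ and Euclidean norm $O(N^{-1/2})$.

Condition on a realization of $U_1,\dots,U_n$ in this event. Call $x=(x_j)$ a *noise* if $x_j$ depends only on observation $j$, is centred, and has uniformly bounded moments of every order. Here only indices with $|U_j|\le A+4$ are considered. The conditional bounds below are uniform over such realizations, so they also hold unconditionally.

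**Lemma A.3** (a) *Let $\ell\le3$. For tuples $\mathbf i$ of $\ell$ distinct indices, let $F_{\mathbf i}$ be a function of the corresponding independent observations that has mean zero in each argument when the others are fixed. Then, for $q\ge2$,*

$$\Big\|\sum_{\mathbf i}F_{\mathbf i}\Big\|_{L^q}^2\le C_q\sum_{\mathbf i}\|F_{\mathbf i}\|_{L^q}^2 .$$

(b) *Under the conditioning above, let $x,x',x''$ be noises, let $M,M'$ be local, and let $c$ be a fixed vector. Then*

$$\sum_ic_ix_i=\mathcal O(\|c\|),\qquad \sum_ic_ix_i(Mx')_i=\mathcal O(\|c\|N^{-1/2}),$$

$$\sum_ic_ix_i(Mx')_i(M'x'')_i=\mathcal O(\|c\|N^{-1}).$$

*For a fixed matrix $B$, also $x^\top Bx-E(x^\top Bx)=\mathcal O(\|B\|_F)$.*

*Proof* For (a), split the sum according to the ordering of the indices. Grouping by the largest index gives martingale differences $d_i$. The Burkholder and Minkowski inequalities give $\|\sum d_i\|_{L^q}^2\le C_q\sum\|d_i\|_{L^q}^2$. Within $d_i$, group by the next largest index, add observation $i$ to the filtration, and repeat.

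The first two bounds in (b) are cases of (a). For the third, write

$$(Mx')_i(M'x'')_i=\sum_{j\ne l}M_{ij}M'_{il}x_j'x_l''+\sum_jM_{ij}M'_{ij}\{x_j'x_j''-E(x_j'x_j'')\}+\sum_jM_{ij}M'_{ij}E(x_j'x_j'').$$

The zero diagonals exclude $j=i$ and $l=i$, and the last sum is $O(N^{-1})$. Multiply by $c_ix_i$, sum over $i$, and apply (a) to each of the three parts. For the quadratic form, apply (a) to its diagonal and off-diagonal parts. □

**Lemma A.4** *Let $\bar w_i=1/(Lv)_i$ and $\omega_j=\sum_i\tau_i\Gamma_i\bar w_iD_{ij}$. Then $\max_j|\omega_j|=O(|m|^{k-1})$ w.o.p., and*

$$S=n\mu(m)+\sum_j\omega_je_j+\mathcal O\big(nh|m|^{2k-1}+|m|^{k-1}h^{-2}+\sqrt n\,s_m\big), \tag{6}$$

$$\|y\|^2=nE\{(\tau^2QG'^2/v^2)(U)\}+h^{-3}\int K'^2\int\frac{\tau^2Q}{v}+\mathcal O(h^{1/2}ns_m^2). \tag{7}$$

*For every $\eta>0$, the following also hold w.o.p.*

(a) *$\|a\|^2\asymp\|y\|^2\asymp ns_m^2$ and $\|b\|^2\asymp n$.*

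(b) *Each $c\in\{a,b,y\}$ satisfies $\max_i|c_i|\le n^{\eta-1/2}\|c\|$.*

(c) *$\|\Pi^\top a\|\le n^{-1/4}\|a\|$ and $\|\Pi^\top b\|\le n^{-1/4}\|b\|$.*

(d) *The entries of $\Pi$ lie in $[0,C/N]$, and its row and column sums are bounded.*

*Under Assumption 5, the statements in (a)–(d) about $a$, $b$ and $\Pi$ also hold at $\theta=\theta_0$.*

*Proof* We condition on $U_1,\dots,U_n$ as above and use (4) throughout.

*Step 1: the weights.* The fitted residual is $R_j-\hat g_j=e_j-\Delta_j-(Le)_j$. With the noise $x_j=e_j^2-v_j$,

$$\hat w_i^{-1}=(Lv)_i+(Lx)_i-2\sum_jL_{ij}e_j\{\Delta_j+(Le)_j\}+\sum_jL_{ij}\{\Delta_j+(Le)_j\}^2 .$$

By Lemma A.3, $(Lx)_i=\mathcal O(N^{-1/2})$. The last two sums are $\mathcal O(h^4+N^{-1})=\mathcal O(n^{-2/3})$. Hence w.o.p. the weights lie between two positive constants, which proves (d). Moreover,

$$\hat w_i=\bar w_i-\bar w_i^2(Lx)_i+\mathcal O(n^{-2/3}),\qquad \bar w_i=v_i^{-1}+O(h). \tag{8}$$

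The matrix $\bar\Pi_{ij}=L_{ij}\bar w_j/(L\bar w)_i$ is local. Since $\sum_jL_{ij}\bar w_j^2V_j(Lx)_j=\mathcal O(N^{-1})$, we obtain

$$\Pi_{ij}=\bar\Pi_{ij}\{1+\mathcal O(n^{-1/3})\},\qquad (\Pi V)_i=(\bar\Pi V)_i+\mathcal O(n^{-2/3}). \tag{9}$$

The bound on $\omega_j$ follows from Lemma A.2(c), (8) and $\sum_i|D_{ij}|=O(h^{-1})$.

*Step 2: the sum $S$.* We have $\hat g_i'=(DG)_i+(De)_i=\mathcal O(s_m)$. The sequence $\rho_i=(e_i-\Delta_i)V_i-\Gamma_i$ is a noise. By (8) and (9),

$$\begin{aligned}\hat w_i(R_i-\hat g_i)\{V_i-(\Pi V)_i\}={}&\hat w_i\Gamma_i+\bar w_i\rho_i-\bar w_i^2\rho_i(Lx)_i\\&-\bar w_iV_i(Le)_i-\bar w_ie_i(\bar\Pi V)_i+\mathcal O(n^{-2/3}).\end{aligned}$$

Multiply by $\tau_i\{(DG)_i+(De)_i\}$ and sum over $i$. The matrix $hD$ is local, so by Lemma A.3(b) each of the four middle terms contributes $\mathcal O(\sqrt n\,s_m)$. The remainder contributes $\mathcal O(n^{1/3}s_m)$. The first term contributes

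$$\sum_i\tau_i\Gamma_i\bar w_i(DG)_i+\sum_j\omega_je_j+\sum_i\tau_i\Gamma_i(\hat w_i-\bar w_i)\hat g_i'.$$

The last sum is $\mathcal O(n|m|^{k-1}N^{-1/2}s_m)=\mathcal O(|m|^{k-1}h^{-2}+nh|m|^{2k-1})$. The first is $\sum_i\tau_i\Gamma_iG_i'/v_i+O(nh|m|^{2k-1})$. Unconditionally, this sum of independent bounded variables differs from $n\mu(m)$ by $\mathcal O(\sqrt n|m|^{2k-1})$. This proves (6).

*Step 3: the norms.* Step 1 gives

$$b_i=\tau_i\bar w_ie_i+\mathcal O(n^{-1/3}),\qquad a_i=\tau_i\bar w_ie_i\hat g_i'+\mathcal O(n^{-1/3}s_m), \tag{10}$$

and $y_i=\tau_i\bar w_ie_iV_i\hat g_i'+\mathcal O(n^{-1/3}s_m)$. Apply Lemma A.3(b) to the noise $e_i^2V_i^2-Q_i$. With $c_i=\tau_i^2\bar w_i^2Q_i$, it gives

$$\|y\|^2=\sum_ic_i\{(DG)_i+(De)_i\}^2+\mathcal O(n^{2/3}s_m^2).$$

Since $\|D\|=O(h^{-1})$, the cross term is $\mathcal O(\sqrt n|m|^k/h)$. The term $\sum_ic_i(De)_i^2$ has mean $\sum_{i,j}c_iD_{ij}^2v_j$. Its fluctuation is $\mathcal O(\|D\|\,\|D\|_F)=\mathcal O(h^{-5/2})$. Both errors are $\mathcal O(h^{1/2}ns_m^2)$.

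Now insert Lemma A.2(b) and replace averages of bounded functions of $U_i$ by their expectations. This gives (7). The same calculation gives $\|a\|^2$, with $v$ in place of $Q$. Also $\|b\|^2=nE\{(\tau^2/v)(U)\}+\mathcal O(nh)$. Lemma A.1 now yields (a). Statement (b) follows because $a_i,y_i=\mathcal O(s_m)$ and $b_i=\mathcal O(1)$.

*Step 4: the centring.* By (9), (10) and Lemma A.3(b),

$$(\Pi^\top a)_j=\sum_i\bar\Pi_{ij}\tau_i\bar w_ie_i\{(DG)_i+(De)_i\}+\mathcal O(n^{-1/3}s_m)=\mathcal O(n^{-1/3}s_m).$$

Likewise $(\Pi^\top b)_j=\mathcal O(n^{-1/3})$. Together with (a), this proves (c).

At $\theta_0$, take $G=g$ and $e=\varepsilon$, and replace $|m|^k$ by $1$. The arguments for $a$, $b$ and $\Pi$ used only bounded conditional moments, bounds on $G'$ and $G''$, a positive Lipschitz $v$, and $E\{(\tau G')^2(U)\}\asymp m^{2k}$. Assumption 5 supplies all of these. □

Call $\theta$ *admissible* if it lies on a nonrandom meridian and its overlap is a $\mathcal G$-measurable choice from a nonrandom subset of $[-\bar m,\bar m]$ with at most $n^C$ elements. Nonrandom directions with $|m|\le\bar m$ are admissible. By a union bound, statements (a)–(d) of Lemma A.4 hold w.o.p. at an admissible direction. Put

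$$\chi(\theta)=\frac{\|\mathbf X^\top b\|^2}{\|b\|^2}+\frac{\|\mathbf W^\top a\|^2}{\|a\|^2},$$

using a fixed unit vector in place of $a$ or $b$ if that vector is zero or undefined. Given $\mathcal G$, this variable is exactly $\chi^2_{d-1}$.

**Lemma A.5** *For admissible $\theta$,*

$$\tilde l(\beta_0,\theta)=\chi(\theta)+T^2+o_p(\sqrt d)\quad\text{on }\{T^2\le d\},$$

$$\tilde l(\beta_0,\theta)\ge\chi(\theta)+d-o_p(\sqrt d)\quad\text{on }\{T^2>d\}.$$

*Proof* Fix $\eta<\delta/3$ and condition on $\mathcal G$, on the event where (a)–(d) of Lemma A.4 hold. Rescale the three blocks in (3) so that $\|a\|^2=\|b\|^2=\|y\|^2=n$. The entries of these vectors are then at most $n^\eta$ in absolute value.

For $c\in\{a,b\}$ let $A_c=\operatorname{diag}(c)(I-\Pi)$. By (d), its operator norms on $\ell_2$ and $\ell_3$ are $O(n^\eta)$. Since $\Pi_{ii}=0$, we also have $n^{-1}\operatorname{tr}(A_c^\top A_c)=1+O(N^{-1})$.

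We use two standard bounds for $\mathbf G=(\mathbf X,\mathbf W)$. The first follows from the Hanson–Wright inequality and a net argument, and the second from Chevet's inequality (Vershynin 2018, Chaps. 4, 6 and 8). For a fixed $n\times n$ matrix $B$,

$$\|\mathbf G^\top B\mathbf G-\operatorname{tr}(B)I\|=O_p(\|B\|\sqrt{nd}),\qquad \sup_{\|t\|=1}\|\mathbf Gt\|_3=O_p(n^{1/3}+\sqrt d).$$

Apply the first with $B=A_a^\top A_a$, $A_b^\top A_b$ and $A_b^\top A_a$. Also note that $\|\mathbf G^\top A_c^\top y\|=O_p(n^\eta\sqrt{nd})$. We obtain

$$\|n^{-1}\Xi^\top\Xi-I\|=O_p(n^{2\eta}\sqrt{d/n}+N^{-1}),\qquad \sup_{\|t\|=1}\|\Xi t\|_3^3=O_p(n^{1+3\eta}). \tag{11}$$

The rows $\xi_i$ of $\Xi$ satisfy $\max_i\|\xi_i\|=O_p(n^{2\eta}\sqrt d)$.

Write $z=n^{-1/2}\sum_i\xi_i=(T,z_*^\top)^\top$. By (c), dropping $\Pi$ changes $z_*$ by $O_p(n^{-1/4}\sqrt d)$ in norm. Hence

$$\|z_*\|^2=\chi(\theta)+O_p(n^{-1/4}d)=\chi(\theta)+o_p(\sqrt d).$$

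By convex duality, $\tilde l=\sup_tF(t)$ with $F(t)=2\sum_i\log(1+n^{-1/2}t^\top\xi_i)$, the supremum being over the domain of this concave function. Fix $M>1$. On the ball $\|t\|\le M\sqrt d$ we have $\max_i|n^{-1/2}t^\top\xi_i|=o_p(1)$ uniformly. Taylor's formula and (11) give, uniformly on the ball,

$$F(t)=2t^\top z-\|t\|^2+O_p(n^{3\eta-1/2}d^{3/2}+d/N)=\|z\|^2-\|t-z\|^2+o_p(\sqrt d).$$

Suppose that $T^2\le d$. For large $M$, we have $\|z\|\le(M-1)\sqrt d$ outside an event of arbitrarily small probability. On the sphere $\|t-z\|=\sqrt d$, the expansion gives $F(t)<F(z)$ with probability tending to one. By concavity the maximum lies inside this sphere, so it equals $\|z\|^2+o_p(\sqrt d)$.

If $T^2>d$, evaluate $F$ at $t=(\operatorname{sign}(T)\sqrt d,z_*^\top)^\top$ to get the lower bound. □

### Proof of Theorem 2.1

At $\theta_0$ the score matrix has the form (3) without the column $y$, and $\mathbf W$ has $r-1$ columns. Condition on the pairs $(R_i,Z_i^\top\theta_0)$. By the last statement of Lemma A.4, the proof of Lemma A.5 applies with $z=z_*$. The chi-square variable now has $d$ degrees of freedom. □

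### Proof of Theorem 2.2

It suffices to treat an arbitrary sequence of nonrandom directions, and we may pass to subsequences. By Lemma A.5, the acceptance probability tends to $\Psi(x)$ whenever $T^2/\sqrt{2d}\xrightarrow{p}x\in[0,\infty]$. Equation (6) and $h^{-2}=o(\sqrt n)$ give

$$S=n\mu(m)+O_p\big(nh|m|^{2k-1}+\sqrt n|m|^{k-1}+\sqrt n\,s_m\big). \tag{12}$$

*The case $k\ge2$.* If $|m|^{k-1}>s$, then $|m|^k\ge|m|^{2k-2}>s^2$. Hence in all cases $|m|^{k-1}\le s+|m|^{2k-1}/s^2$. Since $\sqrt n\,s^2\to\infty$, (12) and Lemma A.4(a) yield

$$T=\frac{n\mu(m)}{\|y\|}\{1+o_p(1)\}+O_p(1).$$

We may assume that $x_n=n^2h^3m^{4k-2}/\sqrt{2d}$ converges to some $x\in[0,\infty]$.

If $x<\infty$, then

$$(|m|^k/s)^4=n^2h^6m^{4k}\le x_nh^3\sqrt{2d}=O(n^{-1/4}). \tag{13}$$

So $m\to0$ and the second term of (7) dominates. By Lemma A.1,

$$\|y\|^2=h^{-3}\frac{\varsigma^2}{\sigma^2}\int K'^2\int\tau^2\,\{1+o_p(1)\},\qquad \mu(m)=m^{2k-1}\frac{g_k^2E(\tau H_{k-1}^2)}{\{(k-1)!\}^2\sigma^2}\{1+o(1)\}.$$

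Therefore $T^2/\sqrt{2d}\xrightarrow{p}\kappa x$.

If $x=\infty$, use $n^2\mu^2(m)/\|y\|^2\asymp nm^{4k-2}/s_m^2$. When $|m|^k\le s$, the right side is at least a constant times $x_n\sqrt d$. Otherwise it is at least a constant times $ns^2\gg\sqrt n$. In both cases $T^2/\sqrt d\xrightarrow{p}\infty$.

*The case $k=1$.* We show that $1/|T|=O_p(s)$. This is enough, because $s^{-2}\gg n^{1/4}\ge\sqrt d$.

If $\sqrt n|m|\to\infty$, then (12) gives $S=n\mu(m)\{1+o_p(1)\}$. Thus $|T|$ has the order $\sqrt n|m|/(s+|m|)$, which is much larger than $1/s$.

If $\sqrt n|m|$ is bounded, then (6) gives

$$n^{-1/2}S=\sqrt n\mu(m)+n^{-1/2}\sum_j\omega_je_j+o_p(1).$$

By Lemmas A.1 and A.2(b),

$$\frac1n\sum_j\omega_jU_j=\frac1n\sum_i\tau_i\Gamma_i\bar w_i(DU)_i\xrightarrow{p}\frac{g_1E\tau(U)}{\sigma^2}\ne0 .$$

The Cauchy–Schwarz inequality shows that $\|\omega\|^2\ge cn$, for some $c>0$, with probability tending to one. The $\omega_j$ are bounded and vanish when $|U_j|>A+1$. By the Berry–Esseen theorem given $U_1,\dots,U_n$, the law of $n^{-1/2}\sum_j\omega_je_j$ is then close in Kolmogorov distance to a normal law with variance bounded away from zero. Hence $\sqrt n/|S|=O_p(1)$. Since $\|y\|=O_p(\sqrt n\,s)$, the claim follows. □

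The next two theorems need asymptotic independence of the statistic at separated directions. Put $m_n=(n^{-1/20}s)^{1/k}$.

**Lemma A.6** *Let $r\to\infty$ and $p=o(r)$, and fix $J$. Let $\theta^{(1)},\dots,\theta^{(J)}$ be admissible, with overlaps in $[-m_n,m_n]$. Suppose that the equatorial points $\vartheta_1,\dots,\vartheta_J$ of their meridians lie in a two-dimensional subspace, and that $|\vartheta_l^\top\vartheta_{l'}|$ is bounded away from one for $l\ne l'$. Then the variables $\{\chi(\theta^{(l)})-d\}/\sqrt{2d}$ converge jointly to independent standard normal variables.*

*Proof* First take nonrandom $\theta$ and $\theta^*$ on two of these meridians, with overlaps in $[-m_n,m_n]$. A star marks quantities evaluated at $\theta^*$. By (10) and Lemma A.2,

$$a_i=\tau_ie_i(D^\circ e)_i/v_i+\mathcal O(n^{-1/20}s).$$

Put $F_i=\tau_i\tau_i^*e_ie_i^*/\{v_iv_i^*\phi(U_i)\phi(U_i^*)\}$. Up to an error $\mathcal O(n^{-1/20}h^{-3})$, the inner product $a^\top a^*$ equals

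$$\frac1{n^2}\sum_i\sum_{j,l\ne i}F_i\,K_h'(U_i-U_j)\,K_h'(U_i^*-U_l^*)\,e_je_l^*. \tag{14}$$

We bound (14) without conditioning. The variables $F_i$, $e_j$ and $e_l^*$ have bounded moments of every order, and $(U,U^*)$ has a bounded density. By Hölder's inequality,

$$\Upsilon(u,u^*):=E\{F_1K_h'(U_1-u)K_h'(U_1^*-u^*)\}=O\{h^{-4}(h^2)^{3/4}\}=O(h^{-5/2}).$$

Subtract $\Upsilon(U_j,U_l^*)e_je_l^*$ from each summand with $j\ne l$. The result is centred in each of its three arguments, because $E(e\mid U)=E(e^*\mid U^*)=0$. By Lemma A.3(a), these terms contribute $\mathcal O(n^{-1/2}h^{-4})=\mathcal O(h^{-5/2})$. The subtracted terms contribute $\mathcal O(h^{-5/2})$ by the same lemma.

For $j=l$, Bernstein's inequality shows that w.o.p. at most $Cn^2h^2$ pairs $(i,j)$ give a nonzero summand. Hölder's inequality bounds their contribution by

$$Ch^{-4}(h^2)^{3/4}\Big(n^{-2}\sum_{i,j}|F_ie_je_j^*|^4\Big)^{1/4}=\mathcal O(h^{-5/2}).$$

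Since $\|a\|\|a^*\|\asymp h^{-3}$, it follows that $|a^\top a^*|\le n^{-1/30}\|a\|\|a^*\|$ w.o.p. A union bound extends this to the admissible directions of the lemma. Thus the unit vectors $u_l=a(\theta^{(l)})/\|a(\theta^{(l)})\|$ are asymptotically orthogonal.

Let $\mathbf W_*$ contain the $r-3$ coordinates of the $Z_i$ orthogonal to $\theta_0$ and to the two-dimensional subspace. It is standard Gaussian and independent of $u_1,\dots,u_J$. The difference $\chi(\theta^{(l)})-\|\mathbf W_*^\top u_l\|^2$ is $\chi^2_{p+1}$, so it equals $p+1+o_p(\sqrt r)$.

Given the $u_l$, the vector $(\|\mathbf W_*^\top u_l\|^2)_{l\le J}$ is a sum of $r-3$ independent and identically distributed vectors. These have unit means, bounded third moments and covariances $2(u_l^\top u_{l'})^2$. The multivariate Lyapunov theorem completes the proof. □

### Proof of Theorem 2.3

Draw $\theta$ and $\theta^*$ independently from $\nu$ and independently of the data. Then

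$$E\nu(C_\alpha)=P(\theta\in C_\alpha),\qquad E\nu(C_\alpha)^2=P(\theta\in C_\alpha,\ \theta^*\in C_\alpha).$$

By rotation invariance, the conditional probabilities given the two directions depend only on $(\sqrt r\,m,\sqrt r\,m^*,\theta^\top\theta^*)$. This vector converges in law to $(\zeta,\zeta^*,0)$, where $\zeta$ and $\zeta^*$ are independent standard normal variables. By the Skorokhod representation we may assume that it converges almost surely. Since $d/r\to1$, we then have

$$n^2h^3m^{4k-2}/\sqrt{2d}\to2^{-1/2}\Lambda\zeta^{4k-2}.$$

If $\Lambda=\infty$, Theorem 2.2 gives $E\nu(C_\alpha)\to0$. This covers $k=1$, because $n^2h^3/r^{3/2}\to\infty$ under Assumptions 3 and 4.

Now let $k\ge2$ and $\Lambda<\infty$. By (13), both overlaps eventually lie in $[-m_n,m_n]$. The inner product of the two equatorial points tends to zero. The proof of Theorem 2.2 and Lemmas A.5 and A.6 show that the conditional probability of accepting both directions tends to

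$$\Psi(2^{-1/2}\kappa\Lambda\zeta^{4k-2})\,\Psi\{2^{-1/2}\kappa\Lambda(\zeta^*)^{4k-2}\}.$$

The conditional probability of accepting $\theta$ tends to the first factor. By bounded convergence, $E\nu(C_\alpha)$ tends to the stated limit and $E\nu(C_\alpha)^2$ tends to its square. □

### Proof of Theorem 2.4

(1) Regard $S=S(m)$ as a function along the meridian through $\vartheta$. By (4),

$$\sqrt n\,m_n^k\to\infty,\qquad \sqrt n\,m_n^{2k-1}/s\ge n^{-1/10}\sqrt n\,s\to\infty .$$

So $n\mu(m)$ dominates (12) at $m=\pm m_n$. By (5), with probability tending to one,

$$S(-m_n)<0<S(m_n). \tag{15}$$

Take a grid of polynomial size in $[-m_n,m_n]$ that contains both endpoints and has mesh at most $n^{-C_1}$, where $C_1\ge2$. W.o.p. all of $|R_i|$, $|Z_i^\top\theta_0|$ and $|Z_i^\top\vartheta|$ are at most $n$. By Lemma A.2 and (8), w.o.p. the denominators $\hat f_i$, $\hat w_i^{-1}$ and $(L\hat w)_i$ exceed a positive constant at every grid point, for all $i$ with $|U_i|\le A+1$. An index that contributes to $S$ at one grid point lies in this range at the adjacent points too.

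Now $S$ is built from $R_i$, $V_i$, $\tau(U_i)$, $K_h(U_i-U_j)$ and $K_h'(U_i-U_j)$. Each of these inputs has size and Lipschitz constant in $m$ bounded by a fixed power of $n$. The construction uses a fixed number of layers of products, sums of at most $n$ terms, and divisions by the denominators above. Hence adjacent grid points satisfy

$$|S(m)-S(m')|\le n^{C_0}|m-m'|,$$

where $C_0$ does not depend on $C_1$. Choose $C_1\ge C_0$.

Let $\check m$ be the first grid point that minimizes $|S|$, counting an undefined value as infinite. Let $\check\theta$ be the corresponding direction. It is admissible, and $\|\check\theta-\vartheta\|\le2m_n\to0$. By (15), $|S(\check m)|\le1$ with probability tending to one. Since $\|y\|^2\asymp h^{-3}$ there, we get $T\xrightarrow{p}0$. Lemma A.5 gives $\tilde l(\beta_0,\check\theta)=\chi(\check\theta)+o_p(\sqrt d)$.

(2) Fix $\epsilon\in(0,1)$ and an integer $J$. Choose a unit vector $\vartheta'$ orthogonal to $\theta_0$ and $\vartheta$, and put

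$$\vartheta_l=\cos(l\epsilon/J)\,\vartheta+\sin(l\epsilon/J)\,\vartheta',\qquad l=1,\dots,J.$$

Part (1), applied to each $\vartheta_l$, gives $J$ admissible directions that lie within $2\epsilon$ of $\vartheta$ for large $n$. By Lemma A.6, their standardized statistics converge to independent standard normal variables. The probability that all of them are rejected therefore tends to $\alpha^J$. Thus

$$\limsup_{n\to\infty}P\{\operatorname{dist}(\vartheta,C_\alpha)>2\epsilon\}\le\alpha^J .$$

Let $J\to\infty$. □

### Proof of Theorem 2.5

Let $M(\theta)=\sup_u|\operatorname{Cov}\{Y,1(U\le u)\}|$. Half-spaces in $\mathbb R^r$ have VC dimension $r+1$, and $EY^2=O(1)$. The entropy bound and maximal inequality for VC classes (van der Vaart and Wellner 1996, Theorems 2.6.4 and 2.14.1), applied with envelopes $|Y|$ and $1$, give

$$\sup_\Theta|M_n-M|=O_p(\sqrt{r/n}). \tag{16}$$

The function $F(t)=\operatorname{Cov}\{g(U_0),1(U_0\le t)\}$ is continuous, is not identically zero, and vanishes at $\pm\infty$. We have $M(\theta_0)=\|F\|_\infty$ and $M(-\theta)=M(\theta)$, and $M=0$ on the equator. For $0<m<1$,

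$$\operatorname{Cov}\{Y,1(U\le u)\}=EF\{(u-\sqrt{1-m^2}\,\zeta)/m\},\qquad\zeta\sim N(0,1).$$

Hence $M\le\|F\|_\infty$.

Choose a bounded interval outside which $|F|\le\|F\|_\infty/2$. If $m\le\bar m<1$, the argument of $F$ above is normal with variance at least $1-\bar m^2$. It falls outside the interval with probability at least some $c>0$, uniformly in $u$ and $m$. Therefore

$$\sup_{|m|\le\bar m}M\le(1-c/2)\|F\|_\infty .$$

Both claims now follow from (16), because $\sqrt{r/n}\ll(r/n)^{1/4}\to0$. □

### Proofs of Theorems 3.1 and 3.2

For fixed $d$, Theorem 2.4(1) shows that $\tilde l(\beta_0,\check\theta)$ converges in law to $\chi^2_{d-1}$. This proves Theorem 3.1.

For Theorem 3.2, replacing $\theta$ by $-\theta$ leaves $L$, $\Pi$ and $b$ unchanged and reverses the sign of $D$. Hence $\mathcal F(-\theta)=-\mathcal F(\theta)$. The field therefore points out of the zone $\{|m|\le\bar m\}$ along its whole boundary. The zone is diffeomorphic to $\mathbb S^{r-2}\times[0,1]$, whose Euler characteristic is $2$ when $r$ is even.

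By the Poincaré–Hopf theorem (Milnor 1965, §6), a compact manifold with a nowhere vanishing, outward pointing vector field has Euler characteristic zero. This extends to continuous fields by smooth approximation. So $\mathcal F$ has a zero inside the zone. At that point the uniform weights satisfy the constraints, and $\tilde l=0$. □
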